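# Persistent Curvature Certificates for Schatten-Lipschitz Hessians: Second-Order Stationarity with Additive Dimension Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, the fastest known matrix-free methods for finding second-order stationary points begin a new randomized curvature search at each saddle point. Their $\varepsilon^{-7/4}$ work bounds are therefore multiplied by at least $\log n$. We show that the dependence on $n$ can be made additive when the Hessian is Lipschitz in a Schatten norm of finite index.

Let $f:\mathbb R^n\to\mathbb R$ be bounded below, with a Hessian that is bounded in spectral norm and Lipschitz in Frobenius norm, all constants being known and fixed. With probability $1-p$, our method returns a point with $\|\nabla f\|\le\varepsilon$ and $\nabla^2f\succeq-\sqrt\varepsilon I$. In exact arithmetic, it uses an expected
$$O\big(\varepsilon^{-7/4}+\varepsilon^{-1/4}\log^3(n/p)\big)$$
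function values, gradients, and Hessian-vector products. Once $n$ exceeds a polynomial in $1/\varepsilon$, the leading term is optimal for randomized algorithms on this class, even for first-order stationarity. If the Hessian at the starting point is known to be positive semidefinite, $n$ disappears from the bound.

**Key words.** saddle point, trust-region method, randomized Lanczos, negative curvature, Schatten norm, oracle complexity

**MSC codes.** 90C26, 90C60, 65K05, 65F15

## 1. Introduction

A point $x$ is an $(\varepsilon,\delta)$-second-order stationary point of $f$ if
$$\|\nabla f(x)\|\le\varepsilon,\qquad \nabla^2f(x)\succeq-\delta I. \tag{1.1}$$
When the gradient and Hessian are Lipschitz, the first condition can be met with $O(\varepsilon^{-7/4})$ gradients in any dimension [16]. Known methods pay more for the second. For $\delta\asymp\sqrt\varepsilon$, they may visit about $\varepsilon^{-3/2}$ saddle points, and they spend at least about $\varepsilon^{-1/4}\log n$ products on a random search at each.

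For one trust-region subproblem, Nguyen [17] avoids such repetition by keeping a single randomized Krylov subspace through all negative-curvature corrections. The first-order and spectral costs then add. The argument needs a matrix that changes only by multiples of the identity, and [17] leaves other models open.

This paper asks whether spectral work can persist when the Hessian itself moves. There are two obstacles. An old random vector cannot simply be reused, because later Hessians depend on it. Also, the intermediate Hessians are indefinite, and their negative eigenspaces may be too large to store.

We overcome both under a Schatten-norm bound on Hessian *increments*. No low-rank or decay condition is placed on the Hessian itself.

**Contributions.** Suppose $f(x_0)-\inf f\le\Delta$, the Hessian has norm at most $M$, and it is $L$-Lipschitz in spectral norm. Suppose it is also $\nu^{1/s}L$-Lipschitz in the Schatten $s$-norm, for a fixed even $s$ and some $\nu\ge1$. These constants are known. Put $K=\sqrt{M/\delta}$ and $T=L^2\Delta/\delta^3$, and assume $K,T\ge1$.

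First, we measure curvature against a nearly positive semidefinite reference matrix. We pass one Gaussian vector through the same polynomial of both matrices and subtract. This samples the negative eigenspace at a cost in which their Schatten distance replaces $n$.

Second, we show that one such sample from a large negative eigenspace gives a decrease large enough to pay for the sample. A small negative eigenspace can instead be stored, which gives a new and closer reference.

Third, a hierarchy of references attains (1.1) with probability $1-p$ after an expected
$$O\Big(\Delta M^{1/2}L^{1/4}\varepsilon^{-7/4}+KT\log(2\nu)+K\nu^2\log^{s+1}(3nT/p)\Big) \tag{1.2}$$
oracle calls, with constants depending only on $s$. Restarting the search at each saddle gives $KT\log(3nT/p)$ in place of the last two terms.

Finally, take $s=2$, $\nu=1$, $\delta=\sqrt{L\varepsilon}$, and $p=1/3$, with $K$ and $T$ large. For $\operatorname{poly}(KT)\le n\le\exp(T^{1/3})$, we show that the randomized complexity is $\Theta(\Delta M^{1/2}L^{1/4}\varepsilon^{-7/4})$. In this range, second-order stationarity costs only a constant factor more than first-order stationarity.

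### 1.1. Relation to prior work

The idea of retaining spectral information comes from [17], as do the terms lock, RED, and GREEN. The methods in [1, 3, 5, 14, 19, 22] reach (1.1) for $\delta\asymp\sqrt\varepsilon$ with $\varepsilon^{-7/4}$ work times logarithmic factors that include $\log n$. They need only spectral-norm Lipschitz continuity. The recent trust-region method of [10] also draws a random vector at each iteration.

For a single eigenvector search in high dimension, the logarithm is necessary [20]. Dimension-free escape is known when stochastic gradients are assumed to correlate with negative curvature [6]. Lazy Newton methods [9] reuse entire Hessians, at a cost polynomial in $n$.

Several of our tools have antecedents. Dynamic trace estimation uses differences of slowly changing matrices and multilevel checkpoints [8, 21]. Differences of matrix functions under low-rank updates are studied in [2]. We also use standard arguments for randomized Lanczos [15], Krylov trust-region steps [11], and range finding [13].

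The $\Omega(\varepsilon^{-7/4})$ first-order lower bound for spectral-norm Lipschitz Hessians is due to Zhou [24] for deterministic methods and to Zhang et al. [23] for randomized methods. Our lower bound supports (1.2) by showing that this rate persists in the smaller Frobenius class. It combines the gated chains of [4] with a hidden Haar matrix argument of the kind used in [7].

## 2. Problem Setup and Trust-Region Dynamics

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_s$ for the Schatten $s$-norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $f\in C^2(\mathbb R^n)$, $H(x):=\nabla^2f(x)$, and $f(x_0)-\inf f\le\Delta$. Throughout, for all $x,y$,
$$\|H(x)\|\le M,\qquad \|H(x)-H(y)\|\le L\|x-y\|, \tag{2.1}$$
$$\|H(x)-H(y)\|_s\le\nu^{1/s}L\|x-y\|. \tag{2.2}$$
Here $s\ge2$ is a fixed even integer and $\nu\ge1$. Given (2.1), condition (2.2) passes to every larger index with the same $\nu$, so any finite index is covered by rounding up.

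The number $\nu$ is an effective rank of the Hessian increments, and $\nu=n$ is always admissible. As an example, let
$$f(x)=\tfrac12x^\top Ax+b^\top x+\sum_i\varphi_i\big((Vx)_i\big),$$
where $A$ is any symmetric matrix, each $\varphi_i''$ is bounded, and $|\varphi_i'''|\le\ell$. Then $H(x)-H(y)=V^\top DV$ with $D$ diagonal and $\|D\|_F\le\ell\|V(x-y)\|$. Thus (2.2) holds with $s=2$, $\nu=1$, and $L=\ell\|V\|^3$.

An oracle call at $(x,v)$ returns $f(x)$, $\nabla f(x)$, and $H(x)v$. We count oracle calls in exact arithmetic. Constants in $O(\cdot)$ depend only on $s$.

Fix $\varepsilon>0$, $0<\delta\le M$, and $p\in(0,1)$. Set
$$K:=\sqrt{M/\delta},\qquad r:=\delta/L,\qquad \Delta_\delta:=\delta^3/L^2,\qquad T:=\Delta/\Delta_\delta,$$
$$\mu:=\min\{\delta,\sqrt{L\varepsilon/3}\},\qquad T_\mu:=L^2\Delta/\mu^3.$$
We assume $T\ge1$, enlarging $\Delta$ if necessary.

### 2.1. A damping polynomial

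**Lemma 2.1 (Damping).** For $0<\theta\le M$, there is a polynomial $Q_\theta$ of degree at most $\sqrt{M/\theta}$ with $Q_\theta(0)=1$ and
$$|Q_\theta(t)|\le1,\quad tQ_\theta(t)^2\le9\theta\quad(0\le t\le2M),\qquad Q_\theta(t)\ge2/\pi\quad(0\le t\le\theta).$$

*Proof.* Let $m$ be the largest odd integer not exceeding $\sqrt{2M/\theta}$, so $3m\ge\sqrt{2M/\theta}$. For $t=2M\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, put
$$Q_\theta(t)=\frac{\sin m\vartheta}{m\sin\vartheta}.$$
This is a polynomial of degree $(m-1)/2$ in $t$, with $|Q_\theta|\le1$ and $tQ_\theta^2\le2M/m^2$. If $t\le\theta$, then $m\sin\vartheta\le1$, so $m\vartheta\le\pi/2$ and $\sin m\vartheta\ge\frac2\pi m\sin\vartheta$. ∎

### 2.2. Descent steps

**Proposition 2.2 (A first-order step without logarithms).** From any $x$, one can compute with $O(\sqrt{M/\mu})$ calls a point $x^+$ such that $\|x^+-x\|\le\mu/L$, $f(x^+)\le f(x)$, and
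$$f(x)-f(x^+)\ge\frac{\mu^3}{3L^2}\qquad\text{or}\qquad\|\nabla f(x^+)\|\le\varepsilon.$$

*Proof.* Put $b=\nabla f(x)$, $A=H(x)+\mu I$, $\rho=\mu/L$, and $q(d)=b^\top d+\frac12d^\top Ad$. By (2.1),
$$f(x+d)-f(x)\le q(d)-\tfrac\mu3\|d\|^2\qquad(\|d\|\le\rho). \tag{2.3}$$
Let $Q=Q_{\mu/9}$ and $\mathcal K=\operatorname{span}\{A^ib:0\le i\le2\deg Q\}$. Let $d^\star$ minimize $q$ over $\{d\in\mathcal K:\|d\|\le\rho\}$. If $\|d^\star\|=\rho$ or $q(d^\star)\le-\mu\rho^2/3$, then $x^+=x+d^\star$ gives the stated decrease.

Otherwise $d^\star$ is an interior minimizer. The compression $A_{\mathcal K}$ of $A$ to $\mathcal K$ then satisfies
$$A_{\mathcal K}\succeq0,\qquad A_{\mathcal K}d^\star=-b,\qquad d^{\star\top}A_{\mathcal K}d^\star=-2q(d^\star)\le\mu\rho^2.$$
Take $d=(I-Q(A_{\mathcal K})^2)d^\star$ and $x^+=x+d$. Then $\|d\|\le\rho$ and $q(d)\le0$, so $f(x^+)\le f(x)$ by (2.3).

Polynomials of degree at most $2\deg Q$ in $A$ and in $A_{\mathcal K}$ agree on $b$. Since $1-Q(t)^2$ is divisible by $t$, it follows that $b+Ad=-Q(A_{\mathcal K})^2A_{\mathcal K}d^\star$. Lemma 2.1 gives $\|b+Ad\|\le\mu\rho$. Hence
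$$\|\nabla f(x^+)\|\le2\mu\rho+L\rho^2/2\le\varepsilon.\qquad∎$$

We also use the usual negative-curvature correction. If $\|v\|=1$ and $v^\top H(x)v\le-\tau$, then (2.1) gives
$$\min_\pm f\big(x\pm\tfrac\tau Lv\big)\le f(x)-\frac{\tau^3}{3L^2}. \tag{2.4}$$

## 3. Relative Certificates and Collective Escape

In this section $x$ is fixed, $H:=H(x)$, and $g$ is a standard Gaussian vector.

**Definition 3.1 (Reference).** A symmetric matrix $\bar H$ is a *reference of depth* $c\ge1$ at $x$ if $\|\bar H\|\le3M$ and
$$\min\big\{n,\ \|H-\bar H\|_s^s/\delta^s\big\}\le e^c.$$
It is *$\beta$-sound* if $\bar H\succeq-\beta I$.

The zero matrix is a sound reference of any depth $c\ge\max\{1,\log n\}$ at every point. Soundness is a property of the matrix alone. Once established, it survives any later adaptive choice of iterates.

### 3.1. A relative curvature test

For $\tau\ge3\delta/4$ and $\omega\in(0,1]$, define $\mathrm{Test}(\bar H,c,\tau,\omega)$ as follows. Set
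$$q=g\quad\text{if } n\le e^c,\qquad q=\big((H-\bar H)/\delta\big)^{s/2}g\quad\text{otherwise}.$$
Compute the smallest Ritz pair of $H$ on the Krylov space of $q$ of order $\lceil CKc/\sqrt\omega\rceil$, with $C=C(s)$ sufficiently large. If the Ritz value is at most $-\tau$, report RED and return the correction (2.4). Otherwise, or if $q=0$, report GREEN.

**Proposition 3.2 (Validity of the test).** Let $\bar H$ be a $\delta/2$-sound reference of depth $c$ at $x$. If $\lambda_{\min}(H)\le-\tau-\omega\delta$, then the test reports RED with probability at least $1-e^{-c}$.

*Proof.* Let $w$ be a unit eigenvector for $\lambda_{\min}(H)$, and let $E=(H-\bar H)/\delta$. Then $w^\top Ew\le-1/4$, so $w^\top E^sw\ge4^{-s}$ by Jensen's inequality.

For either choice of $q$, the centered Gaussian $w^\top q$ thus has variance at least $4^{-s}$, and $\mathbb E\|q\|^2\le e^c$. With probability at least $1-e^{-c}$,
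$$|w^\top q|\ge2^{-s-1}e^{-c},\qquad\|q\|^2\le2e^{2c}.$$

Let $\mathsf T_{2m+1}$ be the Chebyshev polynomial, and write $\mathsf T_{2m+1}(\sqrt t)^2=tP(t)^2$ with $\deg P=m$. This expression is at most $1$ on $[0,1]$. For $t<0$ it equals $-\sinh^2((2m+1)\operatorname{arsinh}\sqrt{|t|})$.

The hypothesis forces $\tau\le M$. Hence $v=P((H+\tau I)/(2M))q$ satisfies
$$\frac{v^\top(H+\tau I)v}{2M}\le\|q\|^2-(w^\top q)^2\sinh^2\Big((2m+1)\operatorname{arsinh}\sqrt{\tfrac{\omega\delta}{2M}}\Big).$$
The right side is negative for some $m=O(Kc/\sqrt\omega)$. ∎

### 3.2. Sampling the negative eigenspace

The test finds one direction. We also need a Gaussian vector spread evenly over all sufficiently negative directions.

We use the theorem of Potapov and Sukochev [18]. For $1<s<\infty$, there is a constant $\gamma_s$, independent of dimension, such that
$$\|\psi(X)-\psi(Y)\|_s\le\gamma_s\operatorname{Lip}(\psi)\|X-Y\|_s \tag{3.1}$$
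for all symmetric $X,Y$ and all Lipschitz $\psi:\mathbb R\to\mathbb R$. For $s=2$, this follows with $\gamma_2=1$ by expanding in the two eigenbases.

**Theorem 3.3 (Difference sampler).** Let $2\le k\le c$, $\beta\in[\delta/4,\delta/2]$, and
$$\theta:=\min\{M,2c^{1/3}\delta\}. \tag{3.2}$$
There is a polynomial $G_\beta$ in $H$ and $\bar H$, with coefficients depending only on $M,\delta,s,\beta,c,k$, that can be applied with $O(Kc^{7/6}k)$ products and has the following property.

If $H\succeq-\theta I$ and $\bar H$ is a $\beta$-sound reference of depth $c$ at $x$, then $G_\beta=F+Z$, where $F=h(H)$ and
$$\big\|(I+|H|/\delta)^{1/2}Z\big\|_F\le e^{-2c}. \tag{3.3}$$
On $[-\theta,M]$, the function $h$ satisfies
$$|h|\le1,\qquad h(\lambda)=0\ \ (\lambda\ge-\beta),\qquad h(\lambda)\ge\tfrac12\ \ (\lambda\le-\beta-\delta/k). \tag{3.4}$$

*Proof.* Put $\beta'=\beta+\delta/(2k)$ and $\eta=e^{-\alpha c}$, with $\alpha=\alpha(s)$ chosen below. Appendix A constructs a polynomial $P$ of degree $O(Kc^{7/6}k)$ with values in $[0,1]$ on $[-\theta,3M]$ and
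$$P\ge1-\eta\ \text{ on }[-\theta,-\beta-\delta/k],\qquad P\le\eta,\ \ |P'|\le\eta/\delta\ \text{ on }[-\beta',3M]. \tag{3.5}$$
Define
$$G_\beta:=Q_\theta(H+\theta I)\,\big(P(H)-P(\bar H)\big)^{s/2}.$$

Let $\psi$ equal $P$ on $[-\beta',3M]$, extended continuously by constants. Put $\phi=P-\psi$ on $[-\theta,3M]$. Then $|\phi|\le1$, $\phi=0$ on $[-\beta',3M]$, and $\phi\ge1-2\eta$ on $[-\theta,-\beta-\delta/k]$. Soundness gives $\phi(\bar H)=0$, so
$$P(H)-P(\bar H)=\phi(H)+\mathcal E,\qquad\mathcal E:=\psi(H)-\psi(\bar H).$$

We have $\|\mathcal E\|_s\le\eta n^{1/s}$, and (3.1) gives $\|\mathcal E\|_s\le\gamma_s\eta\|H-\bar H\|_s/\delta$. Thus $\|\mathcal E\|_s=O(\eta e^{c/s})$.

On the spectral subspace of $H$ below $-\beta'$, the Rayleigh quotient of $\bar H-H$ is at least $\delta/(2k)$. By the Courant–Fischer theorem and the depth condition, that subspace has dimension at most $(2k)^se^c$. Hence $\|\phi(H)\|_s\le2ke^{c/s}$. Telescoping and Hölder's inequality yield
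$$\big\|(\phi(H)+\mathcal E)^{s/2}-\phi(H)^{s/2}\big\|_F\le\tfrac s2\|\mathcal E\|_s\big(\|\phi(H)\|_s+\|\mathcal E\|_s\big)^{s/2-1}\le\eta e^{O(c)},$$
where the implied constant does not depend on $\alpha$.

By Lemma 2.1, $(1+|\lambda|/\delta)Q_\theta(\lambda+\theta)^2\le1+10\theta/\delta\le21c$ on $[-\theta,M]$. Take $h(\lambda)=Q_\theta(\lambda+\theta)\phi(\lambda)^{s/2}$. For large $\alpha$, both (3.3) and (3.4) follow. ∎

### 3.3. Collective negative-curvature corrections

The Schatten bound limits how much curvature can change in many directions at once. As a result, the quadratic model stays accurate along a Gaussian direction for longer than (2.1) alone guarantees.

**Lemma 3.4 (Gaussian perturbation bound).** For any nonzero $n\times n$ matrix $B$, let
$$u(g):=f(x+Bg)+f(x-Bg)-2f(x)-(Bg)^\top H(Bg).$$
Then
$$\mathbb E|u(g)|\le3L\Big(\frac{\nu\|B\|^2}{\|B\|_F^2}\Big)^{1/s}\|B\|_F^3.$$

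*Proof.* Let $1/s+1/s'=1$ and $b=\nu^{1/s}L\|B\|_{2s'}^2$. We have
$$\nabla^2u(g)=B^\top\big(H(x+Bg)+H(x-Bg)-2H\big)B.$$
Hölder's inequality and (2.2) give $\|\nabla^2u(g)\|_1\le2b\|Bg\|$. Since $u(0)=0$, Gaussian integration by parts gives
$$|\mathbb Eu|=\Big|\frac12\int_0^1\mathbb E\operatorname{tr}\nabla^2u(\sqrt t\,g)\,dt\Big|\le b\|B\|_F.$$
The function $u$ is even, so $\mathbb E\nabla u=0$. Applying the Gaussian Poincaré inequality twice yields
$$\operatorname{Var}u\le\mathbb E\|\nabla u\|^2\le\mathbb E\|\nabla^2u\|_F^2\le4b^2\|B\|_F^2.$$
Thus $\mathbb E|u|\le3b\|B\|_F$. Finally, $\|B\|_{2s'}^2\le\|B\|^{2/s}\|B\|_F^{2-2/s}$. ∎

Fix $a\ge1$. A *trial* draws independent standard Gaussians $g,g'$ and forms
$$d=ar\,G_\beta g/\|G_\beta g'\|.$$
It *succeeds* if $d$ is defined and
$$\|d\|\le2ar,\qquad\min_\pm f(x\pm d)\le f(x)-a^2\Delta_\delta/80. \tag{3.6}$$
Success is checked by evaluating $f$.

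**Theorem 3.5 (Collective escape).** Under the hypotheses of Theorem 3.3, suppose that $\|F\|_F^2\ge\nu(2^{14}a)^s$. Then a trial succeeds with probability at least $1/2$.

*Proof.* Write $G=G_\beta$, $S=\|F\|_F^2\ge2^{28}$, and $\ell=ar$. Call $g$ *typical* if
$$0.9S\le\|Fg\|^2\le1.1S,\qquad\|(I+|H|/\delta)^{1/2}Zg\|\le1.$$
Since $\operatorname{Var}\|Fg\|^2\le2S$, this fails with probability at most $200/S+e^{-4c}\le1/100$.

For typical $g$, we have $\|Gg\|^2\in[S/2,2S]$. The vector $Fg$ lies in the spectral subspace of $H$ below $-\delta/4$, so
$$(Gg)^\top H(Gg)\le-\tfrac12\big\||H|^{1/2}Fg\big\|^2+3\big\||H|^{1/2}Zg\big\|^2\le-\delta S/10.$$
If $g$ and $g'$ are both typical, then $\|d\|\le2\ell$ and $d^\top Hd\le-\delta\ell^2/20$.

Condition on a typical $g'$ and put $B=\ell G/\|Gg'\|$. Since $\|G\|\le2$ and $\|G\|_F^2\in[S/2,2S]$, we have $\|B\|_F\le2\ell$ and $\|B\|^2/\|B\|_F^2\le8/S$. Lemma 3.4 and $L\ell=a\delta$ give
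$$\mathbb E|u|\le24L\ell^3(8\nu/S)^{1/s}\le68\cdot2^{-14}\delta\ell^2.$$
Hence $|u|\le\delta\ell^2/40$ with conditional probability at least $4/5$.

With probability above $1/2$, all three events occur. In that case
$$f(x+d)+f(x-d)-2f(x)\le-\delta\ell^2/40.$$
Since $\delta\ell^2=a^2\Delta_\delta$, this proves (3.6). ∎

## 4. Persistent Certification and the Algorithm

### 4.1. Refreshing a reference

We now turn a reference of depth $c$ into one of depth $O(\log(\nu c))$. For a constant $C_\star=C_\star(s)\ge24s$, define
$$k=\lceil C_\star\log(\nu c)\rceil,\qquad a=c^{7/12}k,\qquad R=\nu(2^{14}a)^s,$$
$$N=\lceil8R\rceil+2,\qquad W=e^{k/(4s)}.$$
We use these parameters only when $c\ge C_\star$ and $k\le c/2$. Then $a\le c^2$ and $W\ge(\nu c)^{C_\star/(4s)}$. We can therefore fix $C_\star$ so large that
$$W\ge\max\{4cN,\ \nu^2c^{s+2}\}. \tag{4.1}$$

**Algorithm 1.** $\mathrm{Refresh}(\bar H,\beta,c)$ at the point $x$.

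1. Run $\mathrm{Test}(\bar H,c,c^{1/3}\delta,1)$. On RED, return its correction.
2. Run $k$ independent trials with $G_\beta$ and $a$. If one succeeds, return the better of its points $x\pm d$ as a correction.
3. Draw a standard Gaussian $n\times N$ matrix $\Omega$. Let $\Pi$ be the orthogonal projector onto the range of $G_{\beta+\delta/k}\Omega$. Return $\bar H^+:=H(x)+2\theta\Pi$, with $\theta$ from (3.2).

The matrix $\bar H^+$ is stored as the point $x$ and at most $N$ vectors. A product with it costs one oracle call.

**Theorem 4.1 (Descent or a closer reference).** Let $c\ge C_\star$, $k\le c/2$, and $\delta/4\le\beta\le\delta/2-3\delta/k$. Let $\bar H$ be a reference of depth $c$ at $x$ whose products cost at most one call.

(a) If Algorithm 1 returns a correction $x^+$, it uses $O\big(K(f(x)-f(x^+))/\Delta_\delta\big)$ calls.

(b) If it returns $\bar H^+$, it uses $O(K\nu^2c^{s+1})$ calls. Moreover, $\bar H^+$ is a reference of depth $k$ at every $y$ with $\|y-x\|\le Wr$.

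(c) If $\bar H$ is $\beta$-sound, the probability of returning a matrix that is not $(\beta+3\delta/k)$-sound is at most $2^{-k}$.

*Proof.* (a) A return in Step 1 costs $O(Kc)$ and gains at least $c\Delta_\delta/3$ by (2.4). A return in Step 2 costs $O(Kc^{7/6}k^2)=O(Ka^2)$ and gains at least $a^2\Delta_\delta/80$.

(b) The cost is
$$O(NKc^{7/6}k)=O\big(K\nu c^{7(s+2)/12}k^{s+1}\big).$$
The stated bound follows from $k^{s+1}=O(\sqrt{\nu c})$ and $7(s+2)/12+1/2\le s+1$. Also $\|\bar H^+\|\le3M$. By (2.2) and (4.1),
$$\|H(y)-\bar H^+\|_s/\delta\le\nu^{1/s}W+4c^{1/3}N^{1/s}\le W^4=e^{k/s}.$$

(c) Write $H=H(x)$. If $\lambda_{\min}(H)<-\theta$, then $\theta=2c^{1/3}\delta$. By Proposition 3.2, Step 1 then returns with probability at least $1-e^{-c}$.

Now suppose $H\succeq-\theta I$, and write $G_\beta=F+Z$. If $\|F\|_F^2\ge R$, then by Theorem 3.5 Step 3 is reached with probability at most $2^{-k}$.

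It remains to treat $\|F\|_F^2<R$. Let the columns of $V$ be an orthonormal basis of the spectral subspace of $H$ for eigenvalues at most $-\beta-\delta/k$. By (3.4), $V$ has $m\le4R$ columns. If $m=0$, the conclusion is immediate.

Let $\Pi_-$ be the spectral projector of $H$ for eigenvalues at most $-\beta-2\delta/k$. Write $G_{\beta+\delta/k}=F_1+Z_1$, so that $F_1=F_1VV^\top$. Every unit $w\in\operatorname{ran}\Pi_-$ equals $F_1w'$ for some $w'$ with $\|w'\|\le2$.

Almost surely $V^\top\Omega$ has full row rank. The vector $z=(V^\top\Omega)^\dagger V^\top w'$ then satisfies $F_1\Omega z=w$, so $\|G_{\beta+\delta/k}\Omega z-w\|=\|Z_1\Omega z\|$. Hence
$$\zeta:=\|(I-\Pi)\Pi_-\|\le2\|Z_1\Omega\|_F\,\|(V^\top\Omega)^\dagger\|_F.$$

We have $\mathbb E\|Z_1\Omega\|_F^2\le Ne^{-4c}$. The inverse Wishart mean gives $\mathbb E\|(V^\top\Omega)^\dagger\|_F^2=m/(N-m-1)\le1$. Thus $\mathbb E\zeta\le2\sqrt Ne^{-2c}$ by the Cauchy–Schwarz inequality. Markov's inequality and (4.1) give
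$$\Pr(2\theta\zeta^2>\delta/k)\le4c\sqrt Ne^{-2c}\le e^{k-2c}\le2^{-k}.$$

Finally, $\|\Pi_-y\|\le\|\Pi y\|+\zeta\|y\|$ for all $y$, so $\Pi_-\preceq2\Pi+2\zeta^2I$. Combining this with $H\succeq-(\beta+2\delta/k)I-\theta\Pi_-$ gives
$$\bar H^+\succeq-(\beta+2\delta/k+2\theta\zeta^2)I.\qquad∎$$

**Remark 4.2.** Parts (a) and (b) do not assume soundness. An unsound reference can cause missed curvature, but it cannot cause an increase in $f$ or invalidate these cost bounds.

### 4.2. The hierarchy of references

Set
$$c_0:=\lceil C_\star\log(3nT/p)\rceil,\qquad c_{j+1}:=\lceil C_\star\log(\nu c_j)\rceil.$$
Let $J$ be the first index with $c_{J+1}>c_J/2$. Only levels $0,\dots,J$ are used. Their depths are at least $C_\star$ and at least halve from one level to the next. The stopping rule gives
$$c_J=O(\log2\nu). \tag{4.2}$$
Define
$$\beta_j:=\frac\delta4+\sum_{i=1}^j\frac{3\delta}{c_i},\qquad W_j:=e^{c_j/(4s)},$$
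$$\omega_j:=2^{j-J-3},\qquad\tau_j:=\delta\Big(1-\sum_{i=0}^j\omega_i\Big).$$
Then $\beta_j\le\delta/2$ and $3\delta/4\le\tau_j\le\delta$.

The *age* of a reference is the total length of all steps taken since its construction, divided by $r$.

**Algorithm 2.** Trust-region method with persistent certificates.

Set $x=x_0$ and $\bar H_0=0$, and leave levels $1,\dots,J$ empty. Repeat the following steps.

1. While $\|\nabla f(x)\|>\varepsilon$, take the step of Proposition 2.2.
2. For each $j\ge1$ whose reference has age above $W_j$, empty levels $j,\dots,J$.
3. For each empty level $j$, in increasing order, run $\mathrm{Refresh}(\bar H_{j-1},\beta_{j-1},c_{j-1})$. If it returns a correction, move there and go to Step 1. Otherwise store its output as $\bar H_j$.
4. For $j=J,J-1,\dots,0$, run $\mathrm{Test}(\bar H_j,c_j,\tau_j,\omega_j)$. At the first RED, take the correction and go to Step 1.
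5. Return $x$.

One pass through Steps 2–5 is a *lock*. The point $x$ is fixed until the lock ends, and all random draws are fresh. By Theorem 4.1(b), $\bar H_j$ is a reference of depth $c_j$ whenever it is used. We call it *sound* if it is $\beta_j$-sound.

## 5. Fixed-Tolerance Certification and Complexity

### 5.1. Correction and step counts

**Proposition 5.1 (Deterministic counts).** Algorithm 2 performs at most $9T$ locks and $12T_\mu$ first-order steps. Its total path length is at most $172T_\mu r$.

*Proof.* By (2.4) and (3.6), each correction gains at least $\Delta_\delta/8$. Each lock but the last ends in a correction, so there are at most $8T+1$ locks.

At most $3T_\mu$ first-order steps gain $\mu^3/(3L^2)$ or more. Each other first-order step is followed immediately by a lock. Since $T\le T_\mu$, this gives the second count.

A first-order step has length at most $r$. By (2.4) and (3.6), a correction that gains $\gamma\Delta_\delta$ has length at most $160\gamma r$. Summing gives the path bound. ∎

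### 5.2. Spectral amortization

**Proposition 5.2 (Cost of maintaining references).** Step 3 uses $O(KT_\mu+K\nu^2c_0^{s+1})$ calls in total.

*Proof.* Refreshes that return corrections cost $O(KT)$ in total by Theorem 4.1(a).

By Proposition 5.1, level $i$ exceeds its age limit $O(T_\mu/W_i)$ times. Since $W_i\ge2W_{i+1}$, level $j$ is filled $O(1+T_\mu/W_j)$ times. By Theorem 4.1(b) and (4.1), the remaining cost is of order
$$\sum_{j=1}^JK\nu^2c_{j-1}^{s+1}\Big(1+\frac{T_\mu}{W_j}\Big)\le2K\nu^2c_0^{s+1}+KT_\mu\sum_{j=1}^J\frac1{c_{j-1}}.$$
The last sum is at most $1$. ∎

**Proposition 5.3 (Cost of testing).** Step 4 uses an expected $O(KT\log(2\nu)+Kc_0^{3/2})$ calls in total.

*Proof.* The test at level $J$ costs $O(Kc_J)$ per lock. By (4.2), these tests contribute $O(KT\log2\nu)$.

Since $2^{J-j}\le c_j$, the tests at levels $J,\dots,j$ together cost $O(Kc_j^{3/2})$. In particular, the tests in the last lock cost $O(Kc_0^{3/2})$.

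It remains to count locks that end with RED at a level $j<J$. In such a lock,
$$\lambda_{\min}(H(x))\le-\tau_j=-\tau_{j+1}-\omega_{j+1}\delta,$$
yet level $j+1$ reported GREEN. By Proposition 3.2, the expected number of these locks in which $\bar H_{j+1}$ is sound is at most $9Te^{-c_{j+1}}$.

Call a reference *faulty* if it is unsound but was built from a sound one. By Step 2, each stored $\bar H_i$ was built from the currently stored $\bar H_{i-1}$. Level $0$ is sound. Thus, if $\bar H_{j+1}$ is unsound, some stored $\bar H_i$ with $1\le i\le j+1$ is faulty.

Level $i$ is refreshed at most once per lock. By Theorem 4.1(c), it produces an expected number of at most $9T2^{-c_i}$ faulty references. Each is present for at most $1+4W_i/3\le2W_i$ corrections from Step 4, because these corrections have length at least $3r/4$.

Since $W_i\le e^{c_i/8}$, the expected number of locks ending with RED at level $j$ is at most
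$$9T\Big(e^{-c_{j+1}}+\sum_{i=1}^{j+1}2^{1-c_i}W_i\Big)=O(Te^{-c_{j+1}/2})=O(Tc_j^{-3}).$$
Multiplying by $O(Kc_j^{3/2})$ and summing over $j$ gives $O(KT)$. ∎

### 5.3. Main results

**Theorem 5.4 (Additive dimension dependence).** Let $f$ satisfy (2.1)–(2.2) and $f(x_0)-\inf f\le\Delta$, with known constants and fixed even $s$. Let $\varepsilon>0$, $0<\delta\le M$, $T\ge1$, and $p\in(0,1)$.

1. Algorithm 2 always terminates at a point with $\|\nabla f(x)\|\le\varepsilon$. With probability at least $1-p$, also $\nabla^2f(x)\succ-\delta I$.
2. Its expected number of oracle calls is
$$O\Big(\Delta M^{1/2}L^{1/4}\varepsilon^{-7/4}+KT\log(2\nu)+K\nu^2\log^{s+1}(3nT/p)\Big).$$
3. Suppose it is known that $\nabla^2f(x_0)\succeq-\frac\delta4I$. Run the algorithm with $\bar H_0=\nabla^2f(x_0)$ and $c_0=\lceil C_\star\log(3\nu T_\mu/p)\rceil$. Then items 1 and 2 hold with $3nT/p$ replaced by $3\nu T_\mu/p$, so the bound does not involve $n$.

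*Proof.* Termination follows from Proposition 5.1, and the gradient bound follows from Step 1.

The reference $\bar H_0$ is sound, and $\tau_0+\omega_0\delta=\delta$. Returning a point with $\lambda_{\min}(H(x))\le-\delta$ therefore requires the failure event of Proposition 3.2 at level $0$. Over all locks, this has probability at most $9Te^{-c_0}\le p$.

Step 1 costs
$$O(T_\mu\sqrt{M/\mu})=O\big(\Delta M^{1/2}L^{1/4}\varepsilon^{-7/4}+KT\big).$$
This also bounds $KT_\mu$. Adding Propositions 5.2 and 5.3 proves item 2.

For item 3, Proposition 5.1 gives
$$\|H(x)-H(x_0)\|_s^s/\delta^s\le\nu(172T_\mu)^s\le e^{c_0}$$
at every iterate. Thus $\bar H_0$ is again a sound reference of depth $c_0$, and the same proof applies. ∎

The proof of item 1 does not use (2.2). With $\bar H_0=0$, underestimating $\nu$ affects the work but not the validity of the final certificate.

**Theorem 5.5 (Lower bound in the Frobenius class).** There is an absolute constant $C_1$ with the following property. Let $\delta=\sqrt{L\varepsilon}$, $K,T\ge C_1$, and $n\ge C_1(KT)^{18}$. Consider the functions satisfying (2.1)–(2.2) with $s=2$, $\nu=1$, and $f(0)-\inf f\le\Delta$.

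Suppose a randomized algorithm returns a point with $\|\nabla f\|\le\varepsilon$ with probability at least $2/3$ on each such function. Then it makes an expected $\Omega(KT)$ oracle calls on one of them.

The proof is in Appendix B.

**Corollary 5.6 (Optimal complexity).** In the setting of Theorem 5.5, suppose also that $n\le\exp(T^{1/3})$. The optimal worst-case expected number of calls needed to attain (1.1) with probability $2/3$ is
$$\Theta\big(\Delta M^{1/2}L^{1/4}\varepsilon^{-7/4}\big).$$

*Proof.* Here $KT=\Delta M^{1/2}L^{1/4}\varepsilon^{-7/4}$ and $\log^3(9nT)=O(T)$. Apply Theorems 5.4 and 5.5. ∎

## 6. Discussion and Conclusions

Spectral work can be amortized even when the Hessian moves adaptively. Under (2.1)–(2.2), a hierarchy of nearly positive semidefinite references takes the place of the single Krylov subspace of [17]. The amortized spectral cost per saddle then depends on the effective rank $\nu$ of the Hessian increments, while $n$ enters only through an additive term.

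The result has limits. It gives no improvement when $\nu$ is of order $n$, which happens when the Hessian changes by sizable multiples of the identity. It assumes known constants, and it counts oracle calls rather than arithmetic.

We prove optimality only in the range of Corollary 5.6. In particular, we do not know whether the additive $\log^3n$ in the Frobenius case can be reduced to $\log n$.

## Appendix A. The Filter Polynomial

We construct the polynomial in (3.5). The results of Jackson and Markov used below are in [12].

Consider the ramp that equals $1$ to the left of $-\beta-\delta/k$, equals $0$ to the right of $-\beta'$, and is linear in between. Parametrize $[-\theta,3M]$ by
$$\lambda=-\theta+\tfrac12(3M+\theta)(1-\cos\vartheta).$$
For $\lambda\le0$,
$$|d\lambda/d\vartheta|=\sqrt{(\lambda+\theta)(3M-\lambda)}\le2\sqrt{\theta M}.$$
As a function of $\vartheta$, the ramp is therefore even, periodic, and Lipschitz with constant $4k\sqrt{\theta M}/\delta=O(Kc^{1/6}k)$.

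Convolution with the nonnegative Jackson kernel gives a polynomial $P_0(\lambda)$ of degree $O(Kc^{1/6}k)$. On $[-\theta,3M]$, it takes values in $[0,1]$ and lies within $1/4$ of the ramp. Set
$$P=\sum_{i>m/2}\binom miP_0^i(1-P_0)^{m-i}.$$
Then $P$ takes values in $[0,1]$ on that interval. By Hoeffding's inequality, it is within $e^{-m/8}$ of the ramp outside the transition interval.

Markov's polynomial inequality on $[-\beta',3M]$ gives
$$|P'|\le(\deg P)^2e^{-m/8}/M=O\big(c^{1/3}k^2m^2e^{-m/8}/\delta\big).$$
Since $k\le c$, taking $m$ to be a sufficiently large constant multiple of $c$ proves (3.5). The resulting degree is $O(Kc^{7/6}k)$.

## Appendix B. Proof of the Lower Bound

Notation in this appendix is local, and $C$ denotes absolute constants.

### B.1. Construction

Fix integers $k,t\ge1$ and put $N=t(k+1)$. Write $x=(x_1,\dots,x_N)$ with layers $x_i\in\mathbb R^m$. Group the layers into $t$ consecutive stages of $k+1$ layers each. Put $h_i=1$ on the first and last layers of each stage, and $h_i=k^{-1/2}$ elsewhere.

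Let $O_1,\dots,O_N$ be independent Haar orthogonal matrices. Set
$$u_0=e_1,\qquad u_i=O_iu_{i-1},\qquad y_i=u_i^\top x_i.$$
Let $a_j$ and $b_j$ be the values of $y_i$ on the first and last layers of stage $j$, and put $b_0=1$.

Fix three smooth functions with bounded values and derivatives:

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\Phi$ is nonnegative and nondecreasing, with $\Phi'=12$ on $[-1,13]$.
- $\chi$ equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$.

Let $R=C_2t(Nm)^{1/4}$, with $C_2$ a large absolute constant. Define
$$F(x)=-\sum_{j=1}^t\Psi(b_{j-1})\Phi(a_j),\qquad X(x)=\chi(\|x\|^2/R^2),$$
$$f(x)=\frac12\|x\|^2+\frac{9k}2\sum_i\Big\|\frac{x_i}{h_i}-\frac{O_ix_{i-1}}{h_{i-1}}\Big\|^2+X(x)F(x).$$
The sum over $i$ runs over pairs $(i-1,i)$ in the same stage.

The terms of $F$ depend on disjoint sets of at most two orthonormal coordinates. Hence, for unit $v$,
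$$|F|\le Ct,\qquad\|\nabla F\|,\ \|\nabla^2F\|_F\le C\sqrt t,\qquad\|\nabla^2F\|,\ \|\nabla^3F[v]\|_F\le C.$$
The cutoff satisfies
$$\|\nabla X\|\le\frac CR,\qquad\|\nabla^2X\|_F\le\frac{C\sqrt{Nm}}{R^2},\qquad\|\nabla^3X[v]\|_F\le\frac{C\sqrt{Nm}}{R^3}.$$
The product rule now gives $\|\nabla(XF)\|\le C\sqrt t$ and
$$f(0)-\inf f\le Ct,\qquad\|\nabla^2f\|\le Ck^2,\qquad\|\nabla^3f[v]\|_F\le C. \tag{B.1}$$

### B.2. Stationary points reach the last layer

We claim that
$$\|\nabla f(x)\|\le1\quad\Longrightarrow\quad\|x\|<R\ \text{ and }\ y_N\ge1. \tag{B.2}$$
The quadratic part of $f$ has Hessian at least $I$. Thus $\|x\|\le1+C\sqrt t<R$, and $X=1$ near $x$.

Index the layers of stage $j$ by $0,\dots,k$. Define a symmetric matrix $J$ by
$$y^\top Jy=9k\sum_{i=1}^k(y_i/h_i-y_{i-1}/h_{i-1})^2.$$
Projecting $\nabla f$ onto the vectors $u_i$ of this stage gives
$$\|(I+J)y-\alpha e_0-\beta e_k\|\le1.$$
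Here $\alpha=\Psi(b_{j-1})\Phi'(a_j)\ge0$ and $\beta=\Psi'(b_j)\Phi(a_{j+1})\ge0$, with $\beta=0$ when $j=t$.

Let $w=(I+J)^{-1}e_0$. Since $Jh=0$, we have $h^\top w=1$. Since $\|h\|^2\le3$, it follows that $\max_iw_i/h_i\ge1/3$. Also $w^\top Jw=w_0-\|w\|^2\le1/4$. By the Cauchy–Schwarz inequality, the ratios $w_i/h_i$ differ by at most $1/6$.

Using the symmetry between the two ends, all four corner entries of $(I+J)^{-1}$ therefore lie in $[1/6,1]$. Hence
$$\frac{\alpha+\beta}6-1\le a_j,\ b_j\le\alpha+\beta+1.$$
Suppose $b_{j-1}\ge1$. If $a_j\le13$, then $\alpha=12$. Otherwise $\alpha+\beta\ge12$. In both cases $b_j\ge1$, and induction proves (B.2).

### B.3. One layer per call

Treat the output as a further call, and pad with zero calls up to call $N$. Consider a modified oracle that, at call $\sigma$, omits every term of $F$ involving a layer beyond $\sigma$. Its answer at $(x,v)$ is determined by $O_1,\dots,O_\sigma$ and the products
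$$O_ix_{i-1},\quad O_iv_{i-1},\quad O_i^\top x_i,\quad O_i^\top v_i\qquad(i>\sigma). \tag{B.3}$$
Run the algorithm with this oracle.

Let $S_\sigma\subset\mathbb R^m$ be spanned by $(O_i\cdots O_{\sigma+1})^\top x_i$ and $(O_i\cdots O_{\sigma+1})^\top v_i$, over all $i\ge\sigma$ and the first $\sigma$ calls. Its dimension is at most $2N^2$. Let $\pi_\sigma$ be the norm of the projection of $u_\sigma$ onto $S_\sigma$, with $S_0=\{0\}$ and $\pi_0=0$. At call $\sigma$,
$$|y_i|\le\pi_\sigma\|x\|\qquad(i\ge\sigma). \tag{B.4}$$

Condition on the algorithm's random choices, all $O_i$ with $i\ne\sigma$, and the products (B.3) from calls before $\sigma$. This fixes $u_{\sigma-1}$ and $S_\sigma$. It fixes $O_\sigma$ only on a subspace $D\subseteq S_{\sigma-1}$ of dimension at most $4N$.

By Haar invariance, $O_\sigma$ is conditionally a uniform isometry from $D^\perp$ onto $(O_\sigma D)^\perp$. Splitting $u_{\sigma-1}$ along $D$ and $D^\perp$ gives
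$$\mathbb E\pi_\sigma\le\mathbb E\pi_{\sigma-1}+\sqrt{\frac{2N^2}{m-4N}}.$$
For $m\ge8N$, this yields $\mathbb E\pi_\sigma\le2N^2/\sqrt m$. With $m=\lceil C_3N^{17}\rceil$ and $C_3$ large,
$$\Pr\Big(\max_{\sigma\le N}\pi_\sigma>\frac1{4R}\Big)\le\frac{8RN^3}{\sqrt m}\le\frac1{12}.$$

Outside this event, the modified and true oracles give the same answers. If $\|x\|\ge2R$, the cutoff and its derivatives vanish. If $\|x\|<2R$, then (B.4) makes every omitted term vanish together with its derivatives.

Moreover, by (B.2) and (B.4), none of the first $N$ query points has $\|\nabla f\|\le1$. Thus the algorithm succeeds with fewer than $N$ calls with probability at most $1/12$. A success probability of $2/3$ forces at least $7N/12$ expected calls, averaged over the $O_i$, and hence for some fixed choice of them.

### B.4. Scaling

Replace $f$ by $\varepsilon\lambda f(x/\lambda)$, where $\lambda=C_4\sqrt{\varepsilon/L}$ and $C_4$ is large. By (B.1), the new Hessian is $L$-Lipschitz in Frobenius norm. Its norm is at most $Ck^2\delta$, and the initial gap is at most $Ct\Delta_\delta$. The gradient threshold $1$ becomes $\varepsilon$.

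Choose $k$ and $t$ as small constant multiples of $K$ and $T$, rounded down. For $C_1$ large, we have $k,t\ge1$ and $Nm\le n$, so we can pad with unused coordinates. Since $N=\Omega(KT)$, Theorem 5.5 follows. ∎
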